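\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*)}

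\title{Global boundedness and blow-up of normalized gradient flows\\ in the training of shallow ReLU artificial neural networks\\ of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most convergence theorems for the training of artificial neural networks (ANNs) assume that the parameters stay bounded. Eberle, Jentzen, Riekert, and Weiss proposed to secure this by normalization: they center the hidden neurons and confine the gradient flow to a submanifold which still represents every ANN. They proved boundedness for all Lipschitz targets in the case of one hidden ReLU neuron. We give a normalization which works for any number of hidden neurons. For shallow ReLU ANNs with one-dimensional input we subtract from each neuron its best affine fit and balance its inner and outer weights. Then, for every width, every Lipschitz target, and every initial value, gradient flow and gradient descent with small step sizes are globally bounded. The bound on the hidden parameters depends on the target only through its Lipschitz constant. The proof uses a Lyapunov function built from optimal transport between the positive and the negative neurons. We also show that the original normalization has to be changed: for a smooth target arbitrarily close to the identity and every width $H\ge13$, its gradient flow diverges to infinity from an open set of initial values.
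\end{abstract}

\tableofcontents

\section{Introduction}

A shallow artificial neural network (ANN) with one input, one output, and $H\in\N$ hidden neurons with the rectified linear unit (ReLU) activation $[x]_+=\max\{x,0\}$ is a vector of real parameters. It describes the realization function
\begin{equation}\label{eq:ann}
\textstyle [0,1]\ni x\mapsto c+\sum_{i=1}^H v_i[w_ix+b_i]_+ .
\end{equation}
In training, the parameters descend the risk, that is, the mean square distance to a target function $f$. They do so in continuous time (gradient flow, GF) or in discrete time (gradient descent, GD). The risk is far from coercive. Two neurons with huge weights may cancel, and a neuron with a huge weight may be active on a tiny interval only. A decreasing risk therefore gives no control of the parameters, and boundedness is a hypothesis in the standard convergence theorems; see, e.g., \cite{EJRW2,JR,Josz}.

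Eberle, Jentzen, Riekert, \& Weiss~\cite{EJRW} suggested removing this hypothesis by normalization. They subtract from each hidden neuron its mean. They then restrict the GF to the submanifold $\{w_i^2+b_i^2=1\text{ for all }i\}$, which still represents all functions \eqref{eq:ann}. For $H=1$ and uniformly distributed inputs they prove that all trajectories are bounded for every Lipschitz continuous $f$. The question behind their proposal is whether a normalization of this kind can give boundedness at \emph{every} width. For one-dimensional inputs we show that one can, and that theirs does not.

\begin{enumerate}
\item Subtract from each hidden neuron its best \emph{affine} approximation, and add a trainable affine function to the output. Restrict the dynamics to the \emph{balanced} submanifold $\{v_i^2=w_i^2+b_i^2>0\text{ for all }i\}$. All functions \eqref{eq:ann} remain representable. Theorem~\ref{thm:gf} shows for every $H\in\N$ and $\eps>0$ that every GF trajectory satisfies
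\begin{equation}\label{eq:main}
\textstyle \sup_{t\ge0}\sum_{i=1}^H v_i(t)^2\le(1+\eps)\sum_{i=1}^H v_i(0)^2+C\operatorname{Lip}(f),
\end{equation}
where $C$ depends only on $H$, $\eps$, and the input density. Theorem~\ref{thm:gd} gives the same bound for normalized GD with all sufficiently small step sizes, including constant ones.
\item For the normalization of \cite{EJRW}, Theorem~\ref{thm:blowup} gives a $C^\infty$ target, arbitrarily close to $x\mapsto x$, such that for every $H\ge13$ the GF diverges to infinity from a non-empty open set of initial values.
\end{enumerate}

The proof of (i) starts from an exact identity. Take a positive and a negative neuron, with masses $m_i=v_i^2$, $m_j=v_j^2$ and with breakpoints at the angles $\varphi_i<\varphi_j$. The time derivative of $\log m_i+\log m_j-\frac12(\varphi_i-\varphi_j)^2$ is the error of a trapezoidal rule. It is negative when the ANN rises much more steeply than the target between the two breakpoints. Optimal transport matches positive with negative neurons so that all slopes have the right sign. The remaining obstacle is that a slope may be non-zero and yet too small to dominate the target. We remove it by rewarding transport plans whose marginals cancel exactly.

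The proof of (ii) uses a manifold of local minimum points on which moving two breakpoints around a closed loop increases the weights. A small smooth change of the target makes the GF traverse this loop infinitely often.

Our results concern one hidden layer and one-dimensional inputs. The constant in \eqref{eq:main} is not explicit, and we do not claim that the bounded trajectories converge. We do not decide whether balancing is necessary in (i), nor the widths $2\le H\le12$ in (ii).

We next discuss related work. A target-dependent Lyapunov function gives boundedness at every width for constant targets (Cheridito et al.~\cite{CJRR}), and Li et al.~\cite{LLWW} analyze a model with two ReLU neurons. We know of no earlier a priori bound which covers all Lipschitz targets and all widths. Divergence is known for the standard ReLU GF with a discontinuous target (Gallon et al.~\cite{GJL}) and for smooth activations (\cite{GJL} and Kranz et al.~\cite{SAD}). There it comes from the absence of minimum points. For risks definable in an o-minimal structure, Josz~\cite{Josz} transfers boundedness from GF to GD, and Do et al.~\cite{DJK} prove directional convergence of unbounded trajectories. General Lipschitz targets are outside that framework.

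Several ingredients have known origins. Removing the mean and the average slope of hidden units, with a shortcut connection as compensation, was proposed by Raiko, Valpola, \& LeCun~\cite{RVL}. Conservation of balancedness is due to Du, Hu, \& Lee~\cite{DHL}, and the polar form of the balanced dynamics is the conic particle flow of Chizat~\cite{Chizat}. The functional \eqref{eq:D} is an entropy-transport functional in the sense of Liero, Mielke, \& Savar\'e~\cite{LMS}, with the boundary as a reservoir as in Figalli \& Gigli~\cite{FG}. Correcting the squared weight by a function of the breakpoint is the device of \cite{EJRW} for one neuron. Part (ii) is in the spirit of the classical non-convergent smooth gradient flows~\cite{PdM}. For slow motion along manifolds of minimum points see Li, Wang, \& Arora~\cite{LWA}, and for attracting families with coinciding breakpoints see Huang et al.~\cite{HPWL}.

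Section~\ref{sec:bounded} proves (i) and Section~\ref{sec:blowup} proves (ii). The two sections are independent, and each has its own notation.

\section{Global boundedness of balanced gradient methods in the training of shallow ReLU ANNs of arbitrary width}\label{sec:bounded}

In this section we construct a Lyapunov function which does not depend on the target. We use it to prove Theorems~\ref{thm:gf} and~\ref{thm:gd}.

\subsection{Notation}

\begin{setting}\label{setting}
Let $H\in\N$, let $p\colon[0,1]\to(0,\infty)$ be Lipschitz continuous, and let $f\colon[0,1]\to\R$ have Lipschitz constant $\Lambda$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and the norm of $L^2(p\,\dd x)$. Let $Q$ be the orthogonal projection onto the orthogonal complement of the affine functions. For $\theta=(w,b,v,c_0,c_1)\in\R^{3H+2}$ let
\[
\textstyle n=Q\bigl(\sum_{i=1}^Hv_i[w_ix+b_i]_+\bigr),\qquad \cL(\theta)=\|c_0+c_1x+n-f\|^2 .
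\]
Let $\cB=\{\theta\colon v_i^2=w_i^2+b_i^2>0\text{ for all }i\}$. If all $v_i$ and all $(w_i,b_i)$ are non-zero, let $\Psi(\theta)$ be the unique point of $\cB$ obtained by rescalings $(w_i,b_i,v_i)\mapsto(\lambda_iw_i,\lambda_ib_i,v_i/\lambda_i)$ with $\lambda_i>0$.
\end{setting}

The set $\cB$ is a $C^\infty$-submanifold of codimension $H$, and $\Psi$ does not change the realization. A vanishing neuron can be replaced by an inactive one, so $\cB$ represents every function \eqref{eq:ann}.

Put $r=n-Qf$ and $\cE=\|r\|^2$. Then $\cL$ is the sum of $\cE$ and a strongly convex quadratic function of $(c_0,c_1)$. Hence $(c_0,c_1)$ evolves separately and stays bounded, both under GF and under GD with small step sizes. We ignore it from now on. Where all $(w_i,b_i)$ are non-zero, $\cE$ has the locally Lipschitz continuous gradient
\begin{equation}\label{eq:grad}
\partial_{v_i}\cE=2\langle r,[w_ix+b_i]_+\rangle,\qquad
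\nabla_{(w_i,b_i)}\cE=2v_i\int_{\{w_ix+b_i>0\}}r(x)\,(x,1)\,p(x)\,\dd x .
\end{equation}

Call a neuron \emph{idle} if $w_ix+b_i$ does not change sign in $(0,1)$. An idle neuron does not contribute to $n$. Since $r$ is orthogonal to affine functions, it never moves. By uniqueness, no other neuron becomes idle along a GF; for GD we check this below. We may therefore delete the idle neurons.

For the remaining neurons we write, with $I=[0,\pi/4]$,
\[
(w_i,b_i)=\rho_ie_i(\varphi_i),\qquad \rho_i>0,\qquad e_i(\varphi)=\pm(\cos\varphi,-\sin\varphi),\qquad\varphi_i\in(0,\pi/4),
\]
and we put $\epsilon_i=\sgn v_i$, $m_i=|v_i|\rho_i$, and $M=\sum_{i=1}^Hm_i$. On $\cB$ we have $m_i=v_i^2$. The function $[u]_+-[-u]_+$ is linear, so for either choice of sign in $e_i$,
\[
\textstyle n=Q\bigl(\sum_{i=1}^H\epsilon_im_i[x\cos\varphi_i-\sin\varphi_i]_+\bigr).
\]
We fix the signs $\epsilon_i$ and call $X=(m,\varphi)\in(0,\infty)^H\times I^H$ a \emph{state}. The endpoints of $I$ receive the indices $0$ and $H+1$, so that $\varphi_0=0$ and $\varphi_{H+1}=\pi/4$. Let
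\[
\textstyle\cA=\bigl\{\alpha\in\R^{\{0,\dots,H+1\}}\colon\sum_i\alpha_i=0,\ \epsilon_i\alpha_i\ge0\text{ for }1\le i\le H\bigr\}.
\]
For $\alpha\in\cA$ and a set $S$ of indices let $\alpha(S)=\sum_{i\in S}\alpha_i$. Define
\[
\textstyle F(s)=F_{\alpha,X}(s)=\alpha(\{i\colon\varphi_i<s\}),\qquad
\err(\alpha,X)=\sum_{i=1}^H|\alpha_i-\epsilon_im_i|+\|F\|_{L^1(I)} .
\]
Constants $c,C>0$ may change from line to line. They depend only on $H$, $p$, and, once it has been introduced, $\eps$.

\subsection{Basic properties of the gradient}

The dynamics is driven by the function $U(\varphi)=2\langle r,[x\cos\varphi-\sin\varphi]_+\rangle$, $\varphi\in I$. Indeed, \eqref{eq:grad} reads
\begin{equation}\label{eq:gradU}
\partial_{v_i}\cE=\rho_iU(\varphi_i),\qquad\nabla_{(w_i,b_i)}\cE=v_i\,(Ue_i+U'e_i')(\varphi_i).
\end{equation}
In particular $\nabla\cL$ is tangent to $\cB$, so the GF needs no projection. On $\cB$ it takes the form
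\begin{equation}\label{eq:polar}
\tfrac{\dd}{\dd t}\log m_i=-2\epsilon_iU(\varphi_i),\qquad\tfrac{\dd}{\dd t}\varphi_i=-\epsilon_iU'(\varphi_i),\qquad
\tfrac{\dd}{\dd t}M=-4\langle n-Qf,n\rangle .
\end{equation}
The first lemma says that $U'''$ is essentially a partial sum of the signed masses.

\begin{lemma}\label{lem:U}
Assume Setting~\ref{setting} and let $\omega(s)=2p(\tan s)\cos^{-4}s$. Then
\begin{enumerate}
\item $U$ and $U'$ vanish at both endpoints of $I$, and $\|U\|_{W^{3,\infty}}\le C(M+\Lambda)$, and
\item there is a constant $C_0\ge1$ such that for all $\alpha\in\cA$ we have, almost everywhere on $I$,
\begin{equation}\label{eq:third}
|U'''/\omega-F|\le C_0\bigl(\err(\alpha,X)+\Lambda\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
For a function $g$ on $[0,1]$ write $\tilde g(s)=g(\tan s)\cos s$. The substitution $x=\tan s$ gives
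\[
U(\varphi)=\int_\varphi^{\pi/4}\sin(s-\varphi)\,\omega(s)\tilde r(s)\,\dd s,\qquad\text{hence}\qquad U''+U=\omega\tilde r .
\]
So $U$ and $U'$ vanish at $\pi/4$. Moreover $U(0)=2\langle r,x\rangle=0$ and $U'(0)=-2\langle r,1\rangle=0$. The operator $Q$ annihilates constants and is bounded on $W^{1,\infty}$. Thus $\|Qf\|_{W^{1,\infty}}\le C\Lambda$ and $\|n\|_{W^{1,\infty}}\le CM$. This proves (i).

For (ii) let $g=\sum_{i=0}^{H+1}\alpha_i[x\cos\varphi_i-\sin\varphi_i]_+$. Then
\[
\tilde g(s)=\sum_{\varphi_i<s}\alpha_i\sin(s-\varphi_i)=\int_0^sF(u)\cos(s-u)\,\dd u .
\]
Hence $|\tilde g|$ and $|\tilde g'-F|$ are at most $\|F\|_{L^1}$. In particular, the affine function $g-Qg$ has coefficients of size at most $C\|F\|_{L^1}$. The terms of $g$ with $i\in\{0,H+1\}$ are affine on $[0,1]$. Therefore $r-g=(n-Qg)-(g-Qg)-Qf$ has $W^{1,\infty}$-norm at most $C(\err+\Lambda)$. It follows that $|\tilde r|$, $|\tilde r'-F|$, and $|U'|$ are at most $C(\err+\Lambda)$. The identity $U'''=\omega\tilde r'+\omega'\tilde r-U'$ now gives \eqref{eq:third}.
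\end{proof}

The next identity is where balancing is used. By \eqref{eq:polar}, the speed of a breakpoint does not depend on the mass of its neuron. We set $\log m_0=\log m_{H+1}=0$ and
\[
\Gamma_{ij}(X)=\log m_i+\log m_j-\tfrac12(\varphi_i-\varphi_j)^2 .
\]

\begin{lemma}\label{lem:pair}
Let $i$ be an endpoint or a neuron with $\epsilon_i=1$. Let $j$ be an endpoint or a neuron with $\epsilon_j=-1$. Then the derivative of $\Gamma_{ij}$ along \eqref{eq:polar} equals
\[
T_{ij}=-\int_{\varphi_i}^{\varphi_j}(s-\varphi_i)(\varphi_j-s)\,U'''(s)\,\dd s .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
By Lemma~\ref{lem:U}(i), the endpoints satisfy the first two equations in \eqref{eq:polar} with either sign. So the derivative is $2U(\varphi_j)-2U(\varphi_i)-(\varphi_j-\varphi_i)(U'(\varphi_i)+U'(\varphi_j))$. Two integrations by parts turn $T_{ij}$ into this expression.
\end{proof}

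\subsection{Optimal transport between positive and negative neurons}

A \emph{plan} for $\alpha\in\cA$ is a non-negative matrix $(\pi_{ij})_{0\le i,j\le H+1}$ with row sums $[\alpha_i]_+$ and column sums $[-\alpha_j]_+$. Lemma~\ref{lem:pair} applies whenever $\pi_{ij}>0$. Let $\cW(\alpha,\varphi)$ be the minimum of $\sum_{i,j}\pi_{ij}(\varphi_i-\varphi_j)^2$ over all plans. With $\kl(a,m)=a\log(a/m)-a+m$ and $0\log0=0$, put
\begin{equation}\label{eq:D}
\textstyle D(\alpha,X)=\sum_{i=1}^H\kl(|\alpha_i|,m_i)+\frac12\cW(\alpha,\varphi)\ge0 .
\end{equation}
Finally, let $\kappa(\alpha)$ be the number of sets $S\subseteq\{0,\dots,H+1\}$ with $\alpha(S)=0$. The function $\kappa$ is upper semicontinuous. It is at most $K=2^{H+2}$, with equality only for $\alpha=0$.

We will use Hoffman's error bound~\cite{Hoffman}: for every matrix $A$ there is a constant $C_A$ such that $\dist(x,\{y\colon Ay\le b\})\le C_A|[Ax-b]_+|$ for all $x$ and all $b$ for which this polyhedron is non-empty.

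\begin{lemma}\label{lem:ot}
The function $D$ is continuous. For every state $X$ and every $\alpha\in\cA$ the following holds.
\begin{enumerate}
\item If $\pi$ is an optimal plan and $\pi_{ij}>0$, then $(\varphi_j-\varphi_i)F>0$ almost everywhere between $\varphi_i$ and $\varphi_j$.
\item If $D=D(\alpha,X)\le M$, then $|\alpha|_1\le CM$ and $\err(\alpha,X)\le C\sqrt{MD}$.
\item If $M=1$ and $0<|\alpha(S)|\le1$, then there is $\alpha'\in\cA$ with $\kappa(\alpha')>\kappa(\alpha)$ and $D(\alpha',X)\le D(\alpha,X)+C|\alpha(S)|^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ot}]
Let $\alpha,\alpha'\in\cA$. Scale down rows and columns of a plan for $\alpha$ until no marginal exceeds that of $\alpha'$. This removes mass at most $|\alpha-\alpha'|_1$. Adding mass at most $2|\alpha-\alpha'|_1$ completes the result to a plan for $\alpha'$. Hence
\begin{equation}\label{eq:Wlip}
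|\cW(\alpha,\varphi)-\cW(\alpha',\varphi)|\le2|\alpha-\alpha'|_1,
\end{equation}
and continuity follows.

(i) Let $s$ be different from all angles. For any plan, $F(s)$ is the mass moved across $s$ to the right minus the mass moved across $s$ to the left. An optimal plan does not move mass in both directions. Indeed, suppose that $\pi_{ij},\pi_{kl}>0$ with $\varphi_i<s<\varphi_j$ and $\varphi_l<s<\varphi_k$. Exchanging the destinations changes the cost per unit mass by $-2(\varphi_k-\varphi_i)(\varphi_j-\varphi_l)<0$. This proves (i).

(ii) The inequality $\kl(a,m)\ge(\sqrt a-\sqrt m)^2$ gives $|\alpha_i|\le4M$ and $|\alpha_i-\epsilon_im_i|\le3\sqrt{MD}$ for $1\le i\le H$. An optimal plan moves mass at most $C\cW\le CM$ between the two endpoints. Hence $|\alpha|_1\le CM$. Furthermore, $\|F\|_{L^1}\le\sum\pi_{ij}|\varphi_i-\varphi_j|\le(|\alpha|_1\cW)^{1/2}$.

(iii) Consider the polyhedron of all $\alpha'$ with
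\[
0\le\epsilon_i\alpha_i'\le|\alpha_i|\ \ (1\le i\le H),\qquad\alpha'(S)=0,\qquad\alpha'(S')=0\ \text{ whenever }\alpha(S')=0 .
\]
It contains $0$, and $\alpha$ violates only the constraint $\alpha'(S)=0$. Only finitely many constraint matrices occur. So Hoffman's bound gives a point $\alpha'$ of the polyhedron with $|\alpha'-\alpha|_1\le C|\alpha(S)|$. Clearly $\alpha'\in\cA$ and $\kappa(\alpha')>\kappa(\alpha)$. For $0\le a'\le a$ and $m\le1$,
\[
\kl(a',m)-\kl(a,m)=\int_{a'}^a\log(m/u)\,\dd u\le\int_{a'}^au^{-1/2}\,\dd u\le2\sqrt{a-a'} .
\]
Together with \eqref{eq:Wlip} this proves (iii).
\end{proof}

\subsection{Construction of the Lyapunov function}

Let $\eps\in(0,1]$. For rewards $0<\beta_1<\dots<\beta_K=\eps$, to be chosen below, define
\begin{equation}\label{eq:Phi}
\Phi(X)=\max\Bigl\{M,\ \sup_{\alpha\in\cA}\,(1+\beta_{\kappa(\alpha)})\bigl(M-D(\alpha,X)\bigr)\Bigr\}.
\end{equation}
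Then $M\le\Phi\le(1+\eps)M$, and $\Phi$ is homogeneous of degree one in $m$. Only the compact set $\{\alpha\colon D\le M\}$ matters in \eqref{eq:Phi}, so the supremum is attained by upper semicontinuity.

Expanding \eqref{eq:D} shows that $\Phi$ is the pointwise maximum of $M$ and of the smooth functions
\begin{equation}\label{eq:Phipi}
\textstyle\Phi_{\alpha,\pi}(X)=(1+\beta_{\kappa(\alpha)})\bigl(\sum_{i=1}^H|\alpha_i|(1-\log|\alpha_i|)+\sum_{i,j}\pi_{ij}\Gamma_{ij}(X)\bigr),
\end{equation}
where $\pi$ is a plan for $\alpha$. This family does not depend on $X$. Since only $|\alpha|_1\le CM$ matters, $\Phi$ is locally Lipschitz continuous.

The next result explains the rewards. At a maximizer, every subset sum of $\alpha$ is either exactly zero or much larger than the error term in \eqref{eq:third}.

\begin{prop}\label{prop:Phi}
The rewards and a constant $c_*>0$ can be chosen so that every state $X$ satisfies one of the following.
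\begin{enumerate}[label=(\Alph*)]
\item We have $\Phi(X)=M$ and $\|n\|\ge c_*M$.
\item We have $\Phi(X)=\Phi_{\alpha,\pi}(X)$ for some $\alpha\in\cA$ with $|\alpha|_1\le CM$ and an optimal plan $\pi$. Moreover, there is $\tau\ge c_*$ such that
\begin{equation}\label{eq:gap}
C_0\err(\alpha,X)\le\tfrac14\tau M\qquad\text{and}\qquad|\alpha(S)|\ge\tau M\ \text{ whenever }\alpha(S)\ne0 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Phi}]
By homogeneity let $M=1$. Put $\beta_k=\delta\beta_{k+1}^4$ for $k<K$, with $\delta\in(0,\frac16]$ to be fixed. The constants in Lemmas~\ref{lem:U} and~\ref{lem:ot} do not depend on $\delta$.

First suppose that $\Phi(X)>1$. Let $\alpha$ be a maximizer and $k=\kappa(\alpha)$. Then $D(\alpha,X)\le\beta_k$. Also $\alpha\ne0$, so $k<K$. Let $0<|\alpha(S)|\le1$. Testing \eqref{eq:Phi} with the vector $\alpha'$ from Lemma~\ref{lem:ot}(iii) gives
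\[
(1+\beta_{k+1})\bigl(1-\beta_k-C|\alpha(S)|^{1/2}\bigr)\le\Phi(X)\le1+\beta_k .
\]
Hence $\beta_{k+1}\le3\beta_k+2C|\alpha(S)|^{1/2}$. Since $3\beta_k\le\frac12\beta_{k+1}$, every non-zero subset sum has modulus at least $\tau=c\beta_{k+1}^2$, where $c\le1$ is independent of $\delta$. On the other hand, Lemma~\ref{lem:ot}(ii) gives $\err(\alpha,X)\le C\sqrt{\beta_k}=C\sqrt\delta\,\beta_{k+1}^2$. We fix $\delta$ so small that \eqref{eq:gap} follows. As $\tau\ge c\beta_1^2$, we obtain (B).

It remains to bound $\|n\|$ from below on the states with $\Phi=M=1$. Suppose that $\|n\|\to0$ along a sequence of such states. A subsequence converges to some $(m^*,\varphi^*)\in[0,1]^H\times I^H$, and $\sum_i\epsilon_im_i^*[x\cos\varphi_i^*-\sin\varphi_i^*]_+$ is affine. So at each interior angle the numbers $\epsilon_im_i^*$ sum to zero. Put $\alpha_i=\epsilon_im_i^*$ for $1\le i\le H$, and let $\alpha_0$ and $\alpha_{H+1}$ cancel the sums at the two endpoints. Then $\alpha\in\cA$ and $\cW(\alpha,\varphi^*)=0$. Also $\kl(m_i^*,m_i)\to0$, even if $m_i^*=0$. Thus $D(\alpha,X)\to0$ along the subsequence, and $\liminf\Phi\ge1+\beta_1$. This is a contradiction.
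\end{proof}

\subsection{Proof of the main boundedness results}

We first treat continuous time.

\begin{theorem}[Global boundedness of GF]\label{thm:gf}
Assume Setting~\ref{setting} and let $\eps\in(0,1]$. There is a constant $C$, depending only on $H$, $p$, and $\eps$, with the following property. For every initial value in $\cB$, the solution of $\frac{\dd}{\dd t}\Theta_t=-\nabla\cL(\Theta_t)$ exists for all $t\ge0$, stays in $\cB$, is bounded, and satisfies
\[
\textstyle\sup_{t\ge0}\sum_{i=1}^Hv_i(t)^2\le(1+\eps)\sum_{i=1}^Hv_i(0)^2+C\Lambda .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gf}]
Consider the maximal solution in $\cB$. Along it $\Phi$ is locally Lipschitz continuous. Let $t$ be a time of differentiability at which $M\ge C_1\Lambda$, where $C_1$ is a large constant. A smooth function which lies below $\Phi$ and equals it at time $t$ has the same derivative at $t$. We show that this derivative is non-positive.

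In case (A) of Proposition~\ref{prop:Phi} we have $\|n\|\ge c_*M\ge\|Qf\|$. So $\frac{\dd}{\dd t}M\le0$ by \eqref{eq:polar}.

In case (B), \eqref{eq:third} and \eqref{eq:gap} give $|U'''/\omega-F|\le\frac12\tau M$. Every value of $F$ is a subset sum of $\alpha$. Hence
\begin{equation}\label{eq:sign}
\sgn(F)\,U'''\ge cM\qquad\text{almost everywhere on }\{F\ne0\}.
\end{equation}
By Lemma~\ref{lem:ot}(i), $T_{ij}\le0$ whenever $\pi_{ij}>0$. Lemma~\ref{lem:pair} and \eqref{eq:Phipi} give $\frac{\dd}{\dd t}\Phi_{\alpha,\pi}\le0$.

Thus $\frac{\dd}{\dd t}\Phi\le0$ almost everywhere on $\{\Phi\ge2C_1\Lambda\}$, and so
\[
M(t)\le\Phi(X(t))\le\max\{(1+\eps)M(0),\,2C_1\Lambda\}.
\]
By \eqref{eq:polar}, the derivatives of the functions $\log m_i$ are then bounded. Therefore the solution is global. Idle neurons add the same constant to $\sum v_i(t)^2$ and to $\sum v_i(0)^2$, which preserves the bound.
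\end{proof}

As in \cite{EJRW}, the normalized GD method returns to the submanifold after every gradient step.

\begin{theorem}[Global boundedness of GD]\label{thm:gd}
Assume Setting~\ref{setting} and let $\eps\in(0,1]$. There is a constant $C$, depending only on $H$, $p$, and $\eps$, with the following property. Let $\Theta_0\in\cB$, and let the step sizes satisfy $0\le\gamma_k\le C^{-1}(1+\Lambda+\sum_iv_i(0)^2)^{-1}$. Then the sequence $\Theta_{k+1}=\Psi(\Theta_k-\gamma_k\nabla\cL(\Theta_k))$ is well defined and bounded, and
\[
\textstyle\sup_{k\ge0}\sum_{i=1}^Hv_i(k)^2\le(1+\eps)\sum_{i=1}^Hv_i(0)^2+C\Lambda .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Consider one step of size $\gamma$ from a state $X$ to a state $\hat X$. Quantities without a hat refer to $X$. Assume that $\vartheta=\gamma(M+\Lambda)$ is smaller than a suitable constant. Let $G=|\nabla\cE|$ and $g_i=|U(\varphi_i)|+|U'(\varphi_i)|$. By \eqref{eq:gradU}, $\sum_im_ig_i^2\le2G^2$.

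\emph{Step 1: elementary estimates.} The gradient step multiplies $v_i$ by $1-\gamma\epsilon_iU(\varphi_i)$. It replaces $(w_i,b_i)$ by $\rho_i\bigl((1-\gamma\epsilon_iU)e_i-\gamma\epsilon_iU'e_i'\bigr)(\varphi_i)$. The map $\Psi$ preserves $m_i$ and $\varphi_i$. Hence
\begin{equation}\label{eq:euler}
\log\hat m_i=\log m_i-2\gamma\epsilon_iU(\varphi_i)+O(\gamma^2g_i^2),\qquad\hat\varphi_i=\varphi_i-\gamma\epsilon_iU'(\varphi_i)+O(\gamma^2g_i^2).
\end{equation}
Lemma~\ref{lem:U}(i) gives $\gamma g_i\le C\vartheta\dist(\varphi_i,\partial I)$. So the step is well defined, the signs are preserved, no neuron becomes idle, and $\frac12m_i\le\hat m_i\le2m_i$.

On the segment of the gradient step we have $|v_i|\le2\rho_i$ and $\|U\|_{C^2}\le C(M+\Lambda)$. There the map $\theta\mapsto U\in C^1(I)$ has Lipschitz constant $C\sqrt M$, and $\varphi_i$ has Lipschitz constant $C/\rho_i$. By \eqref{eq:gradU}, $\nabla\cE$ has Lipschitz constant $C(M+\Lambda)$ on the segment. Therefore
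\begin{equation}\label{eq:descent}
\hat\cE\le\cE-\tfrac12\gamma G^2 .
\end{equation}

\emph{Step 2: the change of $\Phi$.} We claim that, for a large constant $C_1$,
\begin{equation}\label{eq:step}
\Phi(\hat X)\le\Phi(X)+C\gamma^2G^2\qquad\text{if }M\ge C_1\Lambda .
\end{equation}
Apply Proposition~\ref{prop:Phi} to $\hat X$. In case (A), the bound $\|\hat n-n\|\le C\vartheta M$ gives $\|n\|\ge\frac14c_*M\ge\|Qf\|$. Hence
\[
\Phi(\hat X)=\hat M=M-4\gamma\langle n-Qf,n\rangle+O(\gamma^2G^2)\le\Phi(X)+C\gamma^2G^2 .
\]

In case (B) let $\alpha$, $\pi$, $\tau$ belong to $\hat X$, and put $\eta=\gamma\max\{g_i\colon\alpha_i\ne0\}$. By \eqref{eq:gap}, a neuron with $\alpha_i\ne0$ has $\hat m_i\ge\frac34\tau\hat M$. At the endpoints $g_i=0$. Thus $M\eta^2\le C\gamma^2G^2$. By \eqref{eq:euler} and Lemma~\ref{lem:pair},
\begin{equation}\label{eq:diff}
\textstyle\Phi(\hat X)-\Phi(X)\le\Phi_{\alpha,\pi}(\hat X)-\Phi_{\alpha,\pi}(X)=(1+\beta_{\kappa(\alpha)})\,\gamma\sum_{i,j}\pi_{ij}T_{ij}+O(M\eta^2).
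\end{equation}
Since $\err(\alpha,X)\le\err(\alpha,\hat X)+C\vartheta M$, the estimate \eqref{eq:sign} holds at $X$ with $F=F_{\alpha,X}$. The functions $F_{\alpha,X}$ and $F_{\alpha,\hat X}$ agree outside a set of measure $C\eta$.

Let $\pi_{ij}>0$ and $d=|\varphi_j-\varphi_i|$. Apply Lemma~\ref{lem:ot}(i) at $\hat X$. It shows that $\sgn(\varphi_j-\varphi_i)U'''\ge cM$ between $\varphi_i$ and $\varphi_j$, outside a set of measure $C\eta$. (For $d\le C\eta$ there is nothing to show.) Since $|U'''|\le CM$ almost everywhere,
\[
T_{ij}\le M(-cd^3+C\eta d^2)\le CM\eta^3 .
\]
The right-hand side of \eqref{eq:diff} is therefore at most $C\gamma M^2\eta^3+CM\eta^2\le CM\eta^2$. This proves \eqref{eq:step}.

\emph{Step 3: summation.} If $M<C_1\Lambda$, then $\Phi(\hat X)\le4C_1\Lambda$. Let $\bar\gamma=\sup_k\gamma_k$, and suppose that $\vartheta$ was small in the first $k$ steps. Then \eqref{eq:step}, \eqref{eq:descent}, and $\cE(0)\le C(M(0)+\Lambda)^2$ give
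\[
M(k)\le\Phi(X(k))\le\max\{(1+\eps)M(0),4C_1\Lambda\}+C\bar\gamma\,(M(0)+\Lambda)^2 .
\]
If $\bar\gamma(M(0)+\Lambda)$ is small enough, this is at most $(1+2\eps)M(0)+(4C_1+1)\Lambda$. Then $\vartheta$ is small in the next step as well. Induction, with $\eps/2$ in place of $\eps$, finishes the proof.
\end{proof}

\section{Blow-up of gradient flows normalized to unit spheres}\label{sec:blowup}

In this section we show that the boundedness theorem of \cite{EJRW} fails for wide ANNs; see Theorem~\ref{thm:blowup}.

\subsection{Notation}

Let $\cS=\{(w,b,v,c)\in\R^{3H+1}\colon w_i^2+b_i^2=1\text{ for all }i\}$, and let
\[
N(x)=c+\sum_{i=1}^Hv_i\Bigl([w_ix+b_i]_+-\int_0^1[w_ix'+b_i]_+\,\dd x'\Bigr),\qquad\cL_f=\int_0^1(N-f)^2\,\dd x .
\]
The normalized GF of \cite[Subsection~2.3]{EJRW} is the gradient flow of $\cL_f|_\cS$ for the metric induced on $\cS$. Until the last proof, $H=13$.

Fix the signs of all $w_\nu$, and put $a_\nu=v_\nu|w_\nu|$ and $q_\nu=-b_\nu/w_\nu$. Then $N=c_0+\sum_\nu a_\nu[\sgn(w_\nu)(x-q_\nu)]_+$. The numbers $(a,q,c_0)$ are $27$ coordinates on an open subset of $\cS$. In them the metric is
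\begin{equation}\label{eq:metric}
\textstyle\mathbf g=\sum_\nu\bigl(\dd v_\nu^2+(1+q_\nu^2)^{-2}\dd q_\nu^2\bigr)+\dd c^2,\qquad v_\nu=a_\nu\sqrt{1+q_\nu^2},\qquad c=\int_0^1N\,\dd x .
\end{equation}

\subsection{A manifold of local minimum points}

Let $J=(-\frac12,\frac12)$. For $s\in J$ let $T_s$ be the tent function with \emph{feet} $\pm\frac32-\frac s2$ and height $4$ at its \emph{apex} $s$. Comparing areas and centroids shows that $T_s-3\cdot\mathbf 1_{[-1,1]}$ is orthogonal to affine functions on each of the two intervals between the apex and a foot.

Choose $B\in C^\infty(\R)$ which agrees with $3\cdot\mathbf 1_{[-1,1]}$ outside the two intervals $\pm1+(-\frac18,\frac18)$ and which has the same zeroth and first moments on each of them. With $X_l(s)=\frac l6+\frac s{60}$ and $\eps_0>0$ put
\[
\textstyle f_0(x)=x+\eps_0\sum_{j=1}^3B(X_{2j-1}^{-1}(x)).
\]

Let $\cM\subseteq\cS$ consist of the following parameters.
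\begin{itemize}
\item For $j=1,2,3$, three neurons with $w_\nu>0$ form the tent $\eps_0T_{s_j}\circ X_{2j-1}^{-1}$, where $s_j\in J$.
\item For $i=1,2$, a \emph{pair} of neurons forms $A_i[x-y_i]_+-A_i[y_i-x]_+=A_i(x-y_i)$, where $y_i\in X_{2i}(J)$.
\item We have $A_1=A$, $A_2=1-A$, and $c_0=A_1y_1+A_2y_2$. Here $u=A\Sigma>2$, where $\Sigma=(2+y_1^2+y_2^2)^{1/2}$. In particular $A>1$.
\end{itemize}
On $\cM$ the realization is $x$ plus the three tents. We use the coordinates $\mu=(s,\xi)\in J^3\times\Xi$, where $\xi=(y_1,y_2,u)$ and $\Xi=X_2(J)\times X_4(J)\times(2,\infty)$. Our aim is to send $u$ to infinity. The variables $s_j$ will serve as clocks.

Off $\cM$ we read $s_j$ from the apex of tent $j$, and we read $y_i$ and $A=A_1$ from the first neuron of the respective pair. Let $z\in\R^{21}$ list the deviations of the other $21$ coordinates from their values on $\cM$. We work on the open set $\cO$ where $u>2$ and where each breakpoint lies in the interval which it sweeps out on $\cM$. These intervals are disjoint, except that the neurons of a pair share one. On $\cO$ we use the coordinates $(\mu,z)$.

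We next describe the perturbations at our disposal. Let $\phi\in C_c^\infty((0,1))$. Subtracting $\phi''/2$ from the target changes the risk, up to a constant, by
\[
\textstyle\int_0^1N\phi''\,\dd x=\sum_\nu a_\nu\phi(q_\nu).
\]
Let $\nu$ be a neuron of tent $j$. On $\cM$ we have $q_\nu=q_\nu^0(s_j)$ and $a_\nu=a_\nu^0(s_j)\ne0$, with $q_\nu^0$ affine. On $\cO$ put $s^\nu=(q_\nu^0)^{-1}(q_\nu)$ and $g^\nu=a_\nu/a_\nu^0(s^\nu)$. Then $g^\nu=1$ on $\cM$ and $|s^\nu-s_j|\le120|z|$. For the apex, $s^\nu=s_j$, and we write $g_j=g^\nu$. Thus, for every $\psi\in C_c^\infty(J)$, \emph{a smooth change of the target, linear in $\psi$, adds $g^\nu\psi(s^\nu)$ to the risk on $\cO$.}

Let $j\in\{i,i+1\}$, and let $\nu$ be the foot of tent $j$ which faces pair $i$. For $\beta\in C_c^\infty(J)$ we call
\[
E=g^\nu\beta(s^\nu)-g_j\beta(s_j)
\]
the \emph{coupling} of clock $j$ to pair $i$ with profile $\beta$. It vanishes on $\cM$. At second order, however, it attracts the pair to the tent.

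\begin{lemma}\label{lem:normal}
The risk $\cL_{f_0}$ is $C^2$ on $\cO$ and constant on $\cM$. Let $L_0$ be $\cL_{f_0}$ minus this constant.
\begin{enumerate}
\item We have $L_0=z^T\bA(\mu)z+\rho$, where $\bA$ is smooth and positive definite. Locally uniformly in $\mu$, $|\rho|+|\partial_\mu\rho|=O(|z|^3)$ and $|\partial_z\rho|=O(|z|^2)$.
\item For a coupling $E$ let $\ell(\mu)=\partial_zE(\mu,0)$ and $W(\mu)=\min_z(z^T\bA z+\ell\cdot z)$. Then $W=\mathsf w(s_j,y_i,\beta(s_j),\beta'(s_j))$ for a smooth function $\mathsf w$ which does not depend on $\beta$. If $j=i$, then $\partial_y\mathsf w\ge0$ and $\partial_y\mathsf w(s,y,0,1)>0$. If $j=i+1$, both inequalities are reversed.
\item For the metric induced on $\cM$ we have $\nabla s_j=\gamma_j(s_j)\partial_{s_j}$ with $\gamma_j>0$. The gradients $Y_i=\nabla y_i$ are vector fields on $\Xi$, and along their integral curves
\begin{equation}\label{eq:holonomy}
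\dd u=y_2\,\dd y_2/\Sigma .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The only non-smooth terms of the risk are the cross terms within a pair. They equal $\frac13aa'[q'-q]_+^3$, where $q'-q$ is a component of $z$. This gives the regularity and the bounds on the Taylor remainder $\rho$.

Fix $\mu$. The eleven breakpoints cut $[0,1]$ into twelve intervals. On each of them the residual $R=N_{\mu,0}-f_0$ is orthogonal to affine functions. Hence the gradient vanishes on $\cM$, and the risk is constant there.

Let $h_z$ be the $L^2$-derivative of $N$ in the direction $z$. The difference $N_{\mu,z}-N_{\mu,0}$ is affine on each of the twelve intervals, up to an error $O(|z|)$. This error is supported within $O(|z|)$ of the feet and the pairs, where $R=O(|z|)$. So $\int R\,(N_{\mu,z}-N_{\mu,0})\,\dd x=O(|z|^3)$, and $z^T\bA z=\int h_z^2\,\dd x$.

The function $h_z$ lies in the $21$-dimensional space $\mathcal H$ of functions which are affine on the twelve intervals and continuous at the three apexes. Suppose that $h_z=0$. Its jumps show that no breakpoint varies. The jumps of its slope show that no tent coefficient varies and that the variations within each pair cancel. What remains is $\dot c_0+\dot A_2(x-y_2)=0$. So $z=0$. Thus $z\mapsto h_z$ is a bijection onto $\mathcal H$, and (i) follows.

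For (ii), write $E=\int N\phi''\,\dd x$. Then $\ell\cdot z=\int h_z\phi''\,\dd x$. Hence $W$ is $-\frac14$ times the squared norm of the orthogonal projection of $\phi''$ onto $\mathcal H$. The space $\mathcal H$ splits orthogonally over the supports of the tents and the remaining intervals. Only tent $j$ and the interval between its foot $q$ and $y_i$ contribute. After integration by parts, the first contribution is a smooth function of $(s_j,\beta(s_j),\beta'(s_j))$.

Let $j=i$ and $d=y_i-q$. For affine $h$ we have $\int_q^{y_i}h\phi''\,\dd x=h'\phi(q)-h(q)\phi'(q)$. So the second contribution to $W$ is
\[
-\frac{\phi'(q)^2}{d}-\frac{3\phi(q)\phi'(q)}{d^2}-\frac{3\phi(q)^2}{d^3},\qquad\text{with $y_i$-derivative}\qquad\frac{(d\,\phi'(q)+3\phi(q))^2}{d^4}.
\]
If $(\beta(s_j),\beta'(s_j))=(0,1)$, then $\phi(q)=0\ne\phi'(q)$. The case $j=i+1$ is the mirror image.

For (iii), note that $c=\int f_0\,\dd x$ is constant on $\cM$. By \eqref{eq:metric}, $\cM$ is the Riemannian product of three intervals and $\Xi$. The fields $Y_i$ are orthogonal to the direction in which only $A$ varies. With $k_i=(1+y_i^2)^{1/2}$ this means $k_1\,\dd(Ak_1)-k_2\,\dd((1-A)k_2)=0$. Equivalently, $\Sigma\,\dd(A\Sigma)=y_2\,\dd y_2$.
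\end{proof}

\subsection{A sequence of moves which increases the weights}

Let $i\in\{1,2\}$ and $\bar y\in X_{2i}(J)$. The \emph{downward move} to the level $\bar y$ fixes $\xi\in\Xi$ if $y_i\le\bar y$. Otherwise it follows $-Y_i$ until $y_i=\bar y$. The \emph{upward move} is defined symmetrically. We call the path followed the \emph{arc} of the move. A move is defined on an open set, and its arc and its endpoint depend continuously on $\xi$.

\begin{lemma}\label{lem:program}
There are moves $P_1,P_2,\dots$ and non-empty compact sets $K_0,K_1,\ldots\subseteq\Xi$ such that $P_n$ is defined on $K_{n-1}$ and maps it into the interior of $K_n$. They can be chosen so that the minimum of $u$ over the arcs of $P_n$ from $K_{n-1}$ tends to infinity.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
An upward and a downward move together follow $\pm Y_i$ to a given level. A \emph{sweep} towards $\bar y\in X_2(J)\times X_4(J)$ does this for $i=1$ and then for $i=2$.

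Let $\mathbf G(\xi)$ be the Gram matrix of $Y_1,Y_2$. The $i$-th half of a sweep maps $e=y-\bar y$ to $e-e_i\mathbf G_{\cdot i}/\mathbf G_{ii}+O(|e|^2)$. The linear part is the orthogonal projection onto the line $\{e_i=0\}$ for the scalar product $\mathbf G^{-1}$. A product of orthogonal projections onto two distinct lines has norm less than one. Hence, for small $|e|$, a sweep reduces $e^T\mathbf G(\xi)^{-1}e$ by a fixed factor, uniformly on compact sets. Repeated sweeps therefore drive $y$ to $\bar y$ at a uniform geometric rate, along arcs of total length $O(|e|)$.

Let $\varpi=y_2\,\dd y_2/\Sigma$. Then $\dd\varpi=-y_1y_2\Sigma^{-3}\,\dd y_1\wedge\dd y_2$. So the integral $\Delta$ of $\varpi$ over a clockwise circle in $X_2(J)\times X_4(J)$ is positive. Fix such a circle, a point $y^*$ on it, and a large number $u_0$. For $l\ge0$ put
\[
K^l=\{\xi\colon|y-y^*|\le h_l,\ |u-u_0-l\Delta|\le2-2^{-l}\}.
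\]
Here $h_l>0$ is so small that sweeps from $K^l$ towards $y^*$ converge and change $u$ by at most $2^{-l-2}$.

Let $y^*=\bar y^0,\bar y^1,\dots,\bar y^m=y^*$ be equally spaced on the circle. Starting from $K^l$, sweep towards each $\bar y^k$ in turn, often enough to guarantee $|y-\bar y^k|\le m^{-2}$. We use the constants of the compact set where $y$ is near the circle and $|u-u_0-l\Delta|\le4+\oint|\varpi|$. By \eqref{eq:holonomy}, stage $k\ge1$ changes $u$ by the integral of $\varpi$ from $\bar y^{k-1}$ to $\bar y^k$, plus $O(m^{-2})$. So for large $m$ the arcs stay in this compact set, and $K^l$ is mapped into the interior of $K^{l+1}$.

By continuity, working backwards, we can insert suitable compact sets between the individual moves. Concatenating over $l$ gives the assertion.
\end{proof}

\subsection{Realizing one move by a gradient flow}

Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Note that $\chi\le\chi'$ on $(-\infty,1]$. In this subsection we fix a move $P$ defined on a compact set $K$, numbers $0\le r<r'\le\frac14$, and $\eps>0$. We put $d=(r'-r)/3$.

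We first work on $\cM$. We let all clocks run from $r$ to $r'$, and we hold one of them until the move is finished.

\begin{lemma}\label{lem:trap}
There are $T<\infty$, a coupling $E$ with profile supported in $(r+d,r'-d)$, and $\psi_1,\psi_2,\psi_3\in C_c^\infty(J)$ with the following properties.
\begin{enumerate}
\item We have $\psi_j'<0$ on $[r-d,r+d]$, and $\psi_j(s)=\chi(r'-s)$ for $s\ge r'-d$.
\item Every gradient flow trajectory of $V=W+\sum_j\psi_j(s_j)$ on $\cM$ which starts in $[r,r+d]^3\times K$ exists on $[0,T]$. Along it $r\le s_j<r'$, and $\xi$ stays within $\eps$ of the arc from $\xi(0)$. Moreover, $s_j(T)>r'-d/4$ and $|\xi(T)-P\xi(0)|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
By symmetry let $P$ move $y=y_i$ down to $\bar y$. We couple clock $j=i$ to pair $i$. For the other two clocks we take any $\psi$ as in (i) with $\psi'<0$ on $[r-d,r')$.

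Let $s^*=(r+r')/2$ and $\omega(y)=\mathsf w(s^*,y,0,1)$, so that $\omega'>0$. Fix $\beta_0\in C_c^\infty((-2,2))$ such that $k=(\beta_0')^2$ satisfies $k(\sigma)=2+\sigma$ on $[-1,1]$. Write $s_j=s^*+h\sigma$ with small $h>0$, and put
\[
\beta(s_j)=h\beta_0(\sigma),\qquad\psi_j(s_j)=\text{const}-k(\sigma)\,\omega(\bar y)-\Gamma\sigma^3/3\quad\text{for }|\sigma|\le2 .
\]
If the additive constant is large, $\psi_j$ extends to a function as in (i) with $\psi_j'<0$ on the rest of $[r-d,r')$.

By Lemma~\ref{lem:normal}, $\xi$ moves only in the direction $-Y_i$. Outside the zone $|\sigma|\le2$, $\xi$ rests and $s_j$ increases. Inside the zone, as $h\to0$ and uniformly on compact sets,
\[
h^2\dot\sigma/\gamma_j=\Gamma\sigma^2-k'(\sigma)\bigl(\omega(y)-\omega(\bar y)\bigr)+o(1),\qquad\dot\xi=-\bigl(k(\sigma)\omega'(y)+o(1)\bigr)Y_i .
\]
Fix a small $\delta>0$ such that all arcs from $K$ can be prolonged by $2\delta$ in $y$. Choose $\Gamma$ so large that, on the prolonged arcs, the first right-hand side is at least $1$ for $1\le|\sigma|\le2$. Each of these two intervals is then crossed once, in time $O(h^2)$.

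For $|\sigma|\le1$ we have $k'=1$, and $y$ decreases at a rate bounded away from zero. Let $h$ be small. As long as $y\ge\bar y+\delta$, the clock cannot reach $\sigma=0$. Once $y\le\bar y-\delta$, it leaves the zone in time $O(h^2)$. So it leaves the zone after a bounded time, and then $|y-\min\{y(0),\bar y\}|\le2\delta$. Afterwards all clocks increase to $r'$. For small $\delta$ and large $T$ this gives (ii).
\end{proof}

We now pass from $\cM$ to $\cO$. For $\lambda,\eta\in[0,1]$ let
\begin{equation}\label{eq:L}
\textstyle L=L_0+\eta E+\sum_{j=1}^3g_j\bigl(\lambda\chi(r-s_j)+\eta^2\psi_j(s_j)\bigr).
\end{equation}
The term with $\lambda$ is left over from the preceding move. Let $G$ be the norm of the gradient of $L$.

\begin{lemma}\label{lem:slow}
There is a smooth matrix function $\mathbf B(\mu)$ with the following property. For every compact $\cC\subseteq\cM$ there is $\delta_0>0$ such that on $\cC\times\{|z|\le\delta_0\}$ the gradient flow of $L$ satisfies, uniformly in $\lambda$ and $\eta$,
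\begin{equation}\label{eq:slow}
\textstyle\frac{\dd}{\dd t}\bigl(\mu+\mathbf B(\mu)z\bigr)=-\eta^2\nabla V(\mu)+\sum_j\lambda\chi'(r-s_j)\gamma_j\partial_{s_j}+O(G^2+\eta G+\eta^3).
\end{equation}
If $\eta=0$, then in addition $0\le L\le CG$ on this set.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $\Psi_j(s)=\lambda\chi(r-s)+\eta^2\psi_j(s)$ and $Z=\sum_j\lambda\chi'(r-s_j)$. Then $|\Psi_j|,|\Psi_j'|\le Z+C\eta^2$. With $R=|z|^2+\eta|z|+Z+\eta^2$, Lemma~\ref{lem:normal}(i) gives
\begin{align}
\partial_zL&=2\bA z+\eta\ell+O(R),\label{eq:dz}\\
\partial_\mu L&=\textstyle z^T(\partial_\mu\bA)z+\eta(\partial_\mu\ell)\cdot z+\sum_j\Psi_j'(s_j)\,\dd s_j+O(|z|R).\label{eq:dmu}
\end{align}
For small $\delta_0$, the $s$-components of \eqref{eq:dmu} give $Z\le C(G+|z|^2+\eta^2)$. Then \eqref{eq:dz} gives $|z|\le C(G+\eta)$. Since $G$ is bounded, $R\le C(G+\eta^2)$. For $\eta=0$ we have $0\le L\le CR$, which proves the last assertion.

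Let $z^*=-\frac12\bA^{-1}\ell$. By \eqref{eq:dz}, $z=\eta z^*+O(G+\eta^2)$. Moreover, $\partial_\mu W=z^{*T}(\partial_\mu\bA)z^*+(\partial_\mu\ell)\cdot z^*$. So \eqref{eq:dmu} becomes
\[
\textstyle\partial_\mu L=\eta^2\partial_\mu W+\sum_j\Psi_j'(s_j)\,\dd s_j+O\bigl((G+\eta)(G+\eta^2)\bigr).
\]
The flow satisfies $\mathbf g_{\mu\mu}\dot\mu+\mathbf g_{\mu z}\dot z=-\partial_\mu L$ and $|\dot\mu|+|\dot z|\le CG$. Put $\mathbf B=\mathbf g_{\mu\mu}^{-1}\mathbf g_{\mu z}$, evaluated at $z=0$. Evaluating the metric at $z=0$ and differentiating $\mathbf B$ both cause errors $O(|z|G)$. This proves \eqref{eq:slow}.
\end{proof}

Let $O$ be the set where $|z|<\eps$, $r-\eps<s_j<r'+\eps$, and $\xi$ has distance less than $2\eps$ from the arcs of $P$ starting in $K$. We take $\eps$ so small that $O$ is relatively compact in $\cO$.

\begin{lemma}\label{lem:stage}
There is $\delta>0$ such that the following holds for all $\eta\in(0,\delta]$ and $\lambda\in[0,1]$. All gradient flow trajectories of \eqref{eq:L} which start within distance $\delta$ of $[r,r+d]^3\times K\times\{0\}$ stay in $O$ forever. As $t\to\infty$, their distance from
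\[
[r',r'+\eps]^3\times\{\xi\colon\dist(\xi,P(K))\le2\eps\}\times\{0\}
\]
tends to zero, uniformly in the initial value.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Below, $o(1)$ refers to $\delta\to0$ and is uniform in $\lambda$, $\eta$, time, and the initial value. Let $\cC$ be a compact neighborhood of the projection of $\overline O$ to $\cM$. We argue up to the first exit from $\cC\times\{|z|\le\delta_0\}$. The estimates will show that no exit occurs.

Initially $L=o(1)$, and $L\ge c|z|^2-C\eta$ throughout. Hence $z=o(1)$ and $\int G^2\,\dd t=o(1)$.

\emph{Times $t\le T/\eta^2$.} By the Cauchy--Schwarz inequality, the error in \eqref{eq:slow} has integral $o(1)$. In the time variable $\tau=\eta^2t$ we get
\[
\textstyle\mu(\tau)=\mu(0)-\int_0^\tau\nabla V(\mu)\,\dd\tau'+\sum_jk_j(\tau)\partial_{s_j}+o(1).
\]
Here $k_j(0)=0$, and $k_j$ is non-decreasing and grows only while $s_j<r$.

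In $[r-d,r+d]$ the drift of $s_j$ is positive, so there $s_j$ can decrease only by $o(1)$. Thus $s_j$ never reaches $r-d$, and it never returns from $r+d$ to $r$. If $s_j(\tau)\le r$, the drift has therefore been positive up to time $\tau$, and $k_j(\tau)\le r-s_j(0)+o(1)=o(1)$. Since $k_j$ grows only at such times, $k_j=o(1)$ on $[0,T]$. By Gronwall's inequality, $\mu$ is $o(1)$-close on $[0,T]$ to one of the trajectories in Lemma~\ref{lem:trap}.

\emph{Times $t\ge T/\eta^2$.} As long as all $s_j\ge r'-d/2$ and $z$ is small, we have $L=L_0+\eta^2\sum_jg_j\chi(r'-s_j)$. Apply Lemma~\ref{lem:slow} with $(0,\eta^2,r')$ in place of $(\eta,\lambda,r)$. The error is now $O(G^2)$, so it has integral $o(1)$ over any time interval. Hence $\xi$ changes by $o(1)$ and $s_j$ decreases by at most $o(1)$. Also $s_j\le r'+o(1)$, because its drift vanishes beyond $r'$. So the trajectory stays in this region and in $O$ forever.

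Finally, $\dot L=-G^2\le-cL^2$. Thus $L\to0$ uniformly in the initial value, and so $z\to0$ and $[r'-s_j]_+\to0$ uniformly.
\end{proof}

\subsection{Proof of the blow-up result}

It remains to perform the moves of Lemma~\ref{lem:program} one after another, on ever slower time scales.

\begin{theorem}[Blow-up from an open set]\label{thm:blowup}
For all $k\in\N$ and $\eps>0$ there is $f\in C^\infty([0,1])$ with $\|f-\mathrm{id}\|_{C^k}\le\eps$ and the following property. For every $H\ge13$ there is a non-empty open subset of $\cS$ such that every normalized GF trajectory starting in it satisfies $\lim_{t\to\infty}|\Theta_t|=\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:blowup}]
First let $H=13$, and choose $\eps_0$ with $\|f_0-\mathrm{id}\|_{C^k}\le\eps/2$. Take $P_n$ and $K_n$ from Lemma~\ref{lem:program}. Put $r_n=(1-2^{-n})/4$, $d_n=(r_n-r_{n-1})/3$, and
\[
Z_n=[r_n,r_n+d_{n+1}]^3\times K_n\times\{0\}.
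\]
For $n\ge1$ apply Lemmas~\ref{lem:trap} and~\ref{lem:stage} to $P_n$, $K_{n-1}$, $r_{n-1}$, $r_n$. Use a small tolerance $\eps_n\le10^{-3}d_{n+1}$ for which $K_n$ contains the closed $2\eps_n$-neighborhood of $P_n(K_{n-1})$. This yields $E_n$, $\psi_{n,j}$, $O_n$, and $\delta_n$, and we have $\inf_{O_n}u\to\infty$.

For numbers $\eta_n\in(0,\delta_n]$ let
\[
\textstyle L_n=L_0+\sum_{l=1}^n\bigl(\eta_lE_l+\eta_l^2\sum_{j=1}^3g_j\psi_{l,j}(s_j)\bigr).
\]
Up to a constant, $L_n$ is the risk on $\cO$ of a smooth target $f_n$. On $O_n$ all terms with $l<n$ vanish, except for $\eta_{n-1}^2\sum_jg_j\chi(r_{n-1}-s_j)$, where $\eta_0=0$. So on $O_n$ the function $L_n$ has the form \eqref{eq:L} with $\lambda=\eta_{n-1}^2$.

Let $\mathcal K$ be a compact neighborhood of $Z_0$ within distance $\delta_1$ of $Z_0$. We choose the numbers $\eta_n$ and times $0=T_0<T_1<\cdots$ with $T_n\ge n$ inductively. We require that every trajectory of $L_n$ from $\mathcal K$ lies in $O_l$ during $[T_{l-1},T_l]$ for all $l\le n$, and that at time $T_n$ it has distance less than $\delta_{n+1}$ from $Z_n$.

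For $n=1$ this follows from Lemma~\ref{lem:stage}. Suppose that it holds for $n$. These are open conditions on the compact set $[0,T_n]\times\mathcal K$. By continuous dependence they persist for $L_{n+1}$ if $\eta_{n+1}$ is small. Lemma~\ref{lem:stage}, applied from time $T_n$ on, then provides $T_{n+1}$.

At each stage we also require $\|f_n-f_{n-1}\|_{C^{k+n}}\le2^{-n-1}\eps$. Then $f_n$ converges in $C^\infty$ to a function $f$ with $\|f-\mathrm{id}\|_{C^k}\le\eps$. For fixed $l$ and all $n\ge l$, the trajectories of $L_n$ on $[0,T_l]$ stay in a fixed compact subset of $\cO$. So they converge to the unique trajectories for the target $f$. These lie in $\overline{O_l}$ during $[T_{l-1},T_l]$. Hence $u\to\infty$, and therefore $|\Theta_t|\ge A\to\infty$.

For $H>13$, initialize the additional neurons with $\max\{b_i,w_i+b_i\}<0$. This is an open condition. Such neurons neither move nor affect the others.
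\end{proof}

The rescaling used in \cite{EJRW} to initialize the flow is continuous near $\cS$ and fixes $\cS$. Hence the blow-up in Theorem~\ref{thm:blowup} has positive probability under every random initialization with a positive Lebesgue density.

\begin{thebibliography}{99}\small
\bibitem{CJRR} P.~Cheridito, A.~Jentzen, A.~Riekert, and F.~Rossmannek. A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions. \emph{J. Complexity} 72 (2022).
\bibitem{Chizat} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194 (2022).
\bibitem{DJK} T.~Do, A.~Jentzen, and B.~Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.
\bibitem{DHL} S.~S.~Du, W.~Hu, and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS} (2018).
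\bibitem{EJRW} S.~Eberle, A.~Jentzen, A.~Riekert, and G.~Weiss. Normalized gradient flow optimization in the training of ReLU artificial neural networks. arXiv:2207.06246.
\bibitem{EJRW2} S.~Eberle, A.~Jentzen, A.~Riekert, and G.~Weiss. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. \emph{Electron. Res. Arch.} 31 (2023).
\bibitem{FG} A.~Figalli and N.~Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.} 94 (2010).
\bibitem{GJL} D.~Gallon, A.~Jentzen, and F.~Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.
\bibitem{Hoffman} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952).
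\bibitem{HPWL} L.~Huang, L.~Pang, T.~Wang, and J.~Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301.
\bibitem{JR} A.~Jentzen and A.~Riekert. Convergence analysis for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2107.04479.
\bibitem{Josz} C.~Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.
\bibitem{SAD} J.~Kranz, D.~Gallon, S.~Dereich, and A.~Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.
\bibitem{LLWW} B.~Li, M.~Li, D.~Wu, and T.~Wang. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118.
\bibitem{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.
\bibitem{LMS} M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211 (2018).
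\bibitem{PdM} J.~Palis and W.~de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem{RVL} T.~Raiko, H.~Valpola, and Y.~LeCun. Deep learning made easier by linear transformations in perceptrons. \emph{AISTATS} (2012).
\end{thebibliography}

\end{document}
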